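\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title[Second Order Asymptotics for Random Polynomials]{Second Order Asymptotics for Polynomials with Independent Uniform Roots on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}$, where the $z_k$ are independent and uniform on the unit circle and the $n_k$ are given positive integers. Put $s_N^2=\sum n_k^2$ and $a_k=n_k/s_N$. Under a Lindeberg type condition, Tucci and Whiting obtained a weak limit $I^*$ for $T_N^*=s_N^{-1}\log\max_{|z|=1}|P_N(z)|^2$. We find the next term. For all $N$ and all multiplicities, the Wasserstein distance between $T_N^*+2\sum a_k^3\log(1/a_k^2)$ and $I^*$ is at most an absolute constant times $\sum a_k^3$. We show that the Lindeberg type condition is also necessary for convergence to $I^*$, and when it holds our estimate gives the exact Wasserstein rate. For simple roots, $\log\max|P_N|=\pi\sqrt N\,\cA-\log N+O(1)$ in $L^1$ under a suitable coupling, where $\cA$ is the area of a Brownian excursion.
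\end{abstract}

\maketitle

\section{Introduction}

A polynomial can be made random through its coefficients or through its roots. If the roots are random points of the unit circle, then the maximum magnitude on the circle reflects how evenly they are spread. For the circular $\beta$ ensembles with $N$ points, its logarithm has order $\log N$ and is understood up to fluctuations of constant order \cite{CMN,PZ}. For independent roots the order is $\sqrt N$. This case arises in the study of the smallest singular value of random Vandermonde matrices \cite{TWV}, and it is the subject of this paper.

Let $z_1,z_2,\dots$ be independent and uniform on the unit circle, let $n_1,n_2,\dots$ be deterministic positive integers, and set
$$
P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k},\qquad s_N^2=\sum_{k=1}^Nn_k^2,\qquad
T_N^*=\frac1{s_N}\log\max_{|z|=1}|P_N(z)|^2 .
$$
Let $I^*$ be the maximum of the centered Gaussian process with the same covariance as $\psi\mapsto\log|e^{i\psi}-z_1|^2$. The main theorem of Tucci and Whiting \cite{TW} states that $T_N^*\Rightarrow I^*$ provided that
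\begin{equation}\label{lind}
\lim_{N\to\infty}\sum_{k=1}^Ne^{-\epsilon s_N/n_k}=0\qquad\text{for every }\epsilon>0 .
\end{equation}
To our knowledge, neither a rate nor a correction term has been given for this limit. We obtain both, by an argument that does not rely on \cite{TW}. Write
$$
a_k=\frac{n_k}{s_N},\qquad \lambda_N=\sum_{k=1}^Na_k^3,\qquad \Lambda_N=\sum_{k=1}^Na_k^3\log\frac1{a_k^2},
$$
and let $d_W(V,V')$ be the Wasserstein distance, that is, the least value of $\E|V-V'|$ over all couplings. Our main result, Theorem \ref{main}, is that
\begin{equation}\label{mainineq}
d_W\big(T_N^*+2\Lambda_N,\;I^*\big)\le C\lambda_N
\end{equation}
for every $N$ and all multiplicities, with an absolute constant $C$. In Theorem \ref{iff} we show that \eqref{lind} is necessary as well as sufficient for $T_N^*\Rightarrow I^*$, and that under it $d_W(T_N^*,I^*)\sim2\Lambda_N$.

It follows from classical results of Vervaat \cite{V} and Darling \cite{D} that $I^*$ has the law of $2\pi\cA$, where $\cA$ is the area under a standard Brownian excursion. For simple roots, \eqref{mainineq} therefore gives for each $N$ a coupling with
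\begin{equation}\label{simple}
\E\Big|\log\max_{|z|=1}|P_N(z)|-\pi\sqrt N\,\cA+\log N\Big|\le C .
\end{equation}
The weak limit describes the maximum up to a factor $e^{o(\sqrt N)}$. Estimate \eqref{simple} describes it up to a factor whose logarithm is bounded in $L^1$.

The proof applies Lindeberg's replacement method twice, in the manner of Bergstr\"om's expansions \cite{B}. General Gaussian approximations for maxima are developed in \cite{CCK,CCKK}. Here the term to be identified is itself a logarithm, so we need derivative bounds with no logarithmic loss. These are derived in Section \ref{sec2} from an estimate for near maxima that is uniform in the drift. In Section \ref{sec3} we compute the coefficient of the logarithm and prove the main results. Section \ref{sec4} contains examples.

\section{Random Polynomials}\label{sec2}

\subsection{The Gaussian Limit and Smoothing of the Roots}

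We write $\lambda,\Lambda$ for $\lambda_N,\Lambda_N$. The proof of \eqref{mainineq} uses only that $a_k>0$ and $\sum a_k^2=1$. Constants $C,c>0$ may change from line to line and never depend on $N$ or on the $a_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum a_k^{5/2}\le\lambda^{1/2},\qquad \Lambda\le C\lambda^{1/2}.
\end{equation}

Let $\T=\mathbb R/\mathbb Z$, let $|x|$ be the distance from $x\in\T$ to $0$, and let $e_n(x)=e^{2\pi inx}$. For a function $g$ on $\T$ put $g^y=g(\cdot-y)$ and $M(g)=\max g$. For $0\le\rho\le1$ define real functions $\ell_\rho,\tilde\ell_\rho$ by
$$
\ell_\rho+i\tilde\ell_\rho=L_\rho:=\log(1-e^{-\rho}e_1)=-\sum_{n\ge1}\frac{e^{-\rho n}}n\,e_n ,
$$
and put $\ell=\ell_0$. If $z_k=e_1(U_k)$, then
$$
T_N^*=2M(X),\qquad X=\sum_ka_k\ell^{U_k}.
$$
Since $\int X=0$, we have $M(X)\ge0$.

Let $\xi_1,\xi_2,\dots$ be independent standard complex Gaussians and let $\xi_{-n}=\overline{\xi_n}$. For an even sequence $\gamma\ge0$, the Gaussian field with \emph{spectrum} $\gamma$ is $\sum_{n\ne0}\gamma(n)^{1/2}\xi_ne_n$. The Salem--Zygmund inequality \cite[Ch.~6]{K}, applied on dyadic blocks, gives
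\begin{equation}\label{sz}
\Big(\E\Big\|\sum_{n\neq0} w_n\xi_ne_n\Big\|_\infty^2\Big)^{1/2}\le C\sum_{j\ge0}\Big((j+1)\sum_{2^j\le|n|<2^{j+1}}|w_n|^2\Big)^{1/2}.
\end{equation}
In particular, if coefficients bounded by $C/|n|$ converge pointwise, then the series converge in the supremum norm in mean square. Let $G$ be the field with spectrum $\gamma_G(n)=1/(4n^2)$. It has the covariance of $X$, so $I^*=2M(G)$ in law.

A \emph{test function} is a $\phi\in C^1(\mathbb R)$ with $|\phi'|\le1$. By Kantorovich duality, $d_W(V,V')$ is the supremum of $|\E\phi(V)-\E\phi(V')|$ over test functions. All our estimates are uniform in $\phi$.

\begin{lemma}\label{airy}
$M(G)$ has the law of $\pi\cA$. For a test function $\phi$, the second derivative of $t\mapsto\E\phi(M(G)+t)$ is bounded in absolute value by $C$.
\end{lemma}

\begin{proof}
For $0\le x\le1$,
$$
\E(G(x)-G(0))^2=\sum_{n\ge1}\frac{1-\cos2\pi nx}{n^2}=\pi^2x(1-x).
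$$
As $\int G=0$, the field $G$ has the law of $\pi(B-\int B)$ for a Brownian bridge $B$. The results of Vervaat and Darling (see \cite[(18), (79), (80)]{J}) state that $M(B-\int B)$ has the law of $\cA$, and that the entire function $\E e^{-t\cA}$ satisfies
$$
\E e^{-t\cA}=\sqrt{2\pi}\,t\sum_{j\ge1}\exp\big(-2^{-1/3}\alpha_jt^{2/3}\big),\qquad t>0,
$$
where $-\alpha_j\sim-(3\pi j/2)^{2/3}$ are the zeros of the Airy function. The identity extends analytically to $|\arg t|<3\pi/4$. Hence the characteristic function of $M(G)$ is a Schwartz function, and so is its density $p$. The second derivative in question is bounded by $\|p'\|_1$.
\end{proof}

We remove the singularities of $X$ by passing to
$$
Y=\sum_ka_k\,\ell_{a_k^2}^{U_k}.
$$

\begin{lemma}\label{smooth}
$\E|M(Y)-M(X)|\le\lambda$.
\end{lemma}

\begin{proof}
Since $|1-te_1|^2=(1-t)^2+t|1-e_1|^2$, we have $\ell_\rho\ge\ell-\rho/2$. Thus $M(Y)-M(X)\ge-\lambda/2$. Also $\ell_\rho$ is the convolution of $\ell$ with a Poisson kernel. So $Y$ is the conditional expectation, given $(U_k)$, of a copy of $X$ obtained by displacing each $U_k$ independently. Jensen's inequality gives $\E M(Y)\le\E M(X)$. The two bounds imply the claim.
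\end{proof}

From now on $r,r',r_1,\dots$ denote numbers in $\{1,\frac12,\frac14,\dots\}$. An \emph{atom of width} $r$ is a real Lipschitz function $b$ supported in $\{|x|\le r\}$ with $\int b=0$, $|b|\le1$ and $|b'|\le1/r$.

\begin{lemma}\label{atoms}
Let $0<\rho\le1$. Each of $\ell_\rho$ and $\tilde\ell_\rho$ has the form $C\sum_{r\ge\rho}b_r$, and $\rho\,\partial_\rho\tilde\ell_\rho$ has the form $C\sum_{r\ge\rho}(\rho/r)^{1/2}b_r$, where $b_r$ is an atom of width $r$.
\end{lemma}

\begin{proof}
Let $\chi_1=1$ and $\chi_r(x)=\min(1,(2-2|x|/r)_+)$ for $r<1$. Given $g$ with $\int g=0$, put $c_r=\int g\chi_r/\int\chi_r$ and $g_r=(g-c_r)\chi_r$. Then $g=g_1$ is the sum of the mean zero functions
$$
g_r-g_{r/2}=(g-c_r)(\chi_r-\chi_{r/2})+(c_{r/2}-c_r)\chi_{r/2},\qquad r\ge2\rho,
$$
and of the $g_r$ with $\rho\le r<2\rho$. The function $\chi_r-\chi_{r/2}$ is supported in $r/4\le|x|\le r$. For $g=L_\rho$ the required bounds follow from
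$$
g=\log(|x|+\rho)+O(1),\qquad |g'|\le \frac C{|x|+\rho},\qquad c_r=\log r+O(1).
$$
For $g=\rho\,\partial_\rho L_\rho$ they follow from $|g|\le C\rho/(|x|+\rho)$, $|g'|\le C\rho/(|x|+\rho)^2$ and $|c_r|\le C(\rho/r)^{1/2}$.
\end{proof}

\subsection{Near Maxima}

A \emph{gauge} is a function $u:(0,1]\to(0,\infty)$ such that
$$
(t'/t)^{1/8}\le u(t')/u(t)\le(t'/t)^{1/2}\qquad\text{for }t\le t'.
$$
Positive multiples, maxima and minima of gauges are gauges. Let $\Gamma=\Gamma_u$ be the field with spectrum $\gamma_u(n)=u(1/|n|)^2/|n|$. It is continuous by \eqref{sz}. The constants below do not depend on $u$.

The Cameron--Martin norm of a mean zero function is given by $\|h\|_H^2=\sum|\hat h(n)|^2/\gamma_u(n)$. Splitting this sum at $|n|=1/r$ gives
\begin{equation}\label{cmnorm}
\Big\|h-\int h\Big\|_H^2\le u(r)^{-2}\big(r^{-1}\|h\|_2^2+r\|h'\|_2^2\big).
\end{equation}
Let $Z(h)$ be the centered Gaussian linear functional of $\Gamma$ with $\E[Z(h)\Gamma]=h$. We use two standard facts. The first is the Cameron--Martin formula
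\begin{equation}\label{cm}
\E\Psi(\Gamma+h)=\E\big[\Psi(\Gamma)e^{Z(h)-\|h\|_H^2/2}\big].
\end{equation}
The second is that if $\|\sum t_mh_m\|_H^2\le\sum t_m^2$ for all real $t_m$, then we may write
\begin{equation}\label{split}
\Gamma=\Gamma'+\sum\zeta_mh_m ,
\end{equation}
where the $\zeta_m$ are independent standard real Gaussians, independent of $\Gamma'$.

The proof of the next lemma is in the spirit of the isolation lemma of \cite{MVV}.

\begin{lemma}\label{diam}
Let $f:\T\to[-\infty,\infty)$ be upper semicontinuous and not identically $-\infty$. For $w>0$ let $\mathcal N_w=\{f+\Gamma\ge M(f+\Gamma)-w\}$. Then $\PP(\diam\mathcal N_w>d)\le Cw/u(d)$ for $0<d\le1$.
\end{lemma}

\begin{proof}
It suffices to bound $\PP(r<\diam\mathcal N_w\le2r)$ by $Cw/u(r)$ and to sum over $r\ge d/2$. Divide $\T$ into closed arcs of length $r/4$, and let $J^+$ be the closed $2r$-neighborhood of an arc $J$. The event is covered by the events
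$$
E_{J,J'}=\{\mathcal N_w\text{ meets both }J\text{ and }J',\text{ and }\mathcal N_w\subset J^+\},
$$
where $r/2\le\dist(J,J')\le2r$. Let $\psi=(1-2\dist(\cdot,J)/r)_+$. By \eqref{cmnorm} and \eqref{split}, we may write $\Gamma=\Gamma'+cu(r)\zeta(\psi-\int\psi)$. Fix $\Gamma'$.

The difference between the maxima of $f+\Gamma$ on $J$ and on $J'$ is affine in $\zeta$ with slope $cu(r)$. So $E_{J,J'}$ confines $\zeta$ to an interval of length $Cw/u(r)$. Suppose that $E_{J,J'}$ occurs for some value $\zeta_0$. Any change of $\zeta$ adds a function that equals its maximum throughout $J$ or throughout $J'$. Hence, for \emph{every} $\zeta$, all maximizers lie in the set $\mathcal N_w$ corresponding to $\zeta_0$, and therefore in $J^+$. It follows that
$$
\PP(E_{J,J'})\le\frac{Cw}{u(r)}\,\PP(\text{all maximizers of }f+\Gamma\text{ lie in }J^+).
$$
The sum of the last probability over the pairs $(J,J')$ is at most $C$.
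\end{proof}

For continuous $g$ define the normalized deficit
$$
\delta_r(y;g)=\frac1{u(r)}\Big(M(g)-\max_{|x-y|\le r}g(x)\Big).
$$
It is nonincreasing in $r$.

\begin{lemma}\label{moments}
For every $p\ge1$, uniformly in $r$ and in continuous $f$,
$$
S_r:=\frac1r\int_\T e^{-\delta_r(y;f+\Gamma)}\,dy\qquad\text{satisfies}\qquad\E S_r^p\le C_p .
$$
\end{lemma}

\begin{proof}
Let $\nu_r(w)$ be the number of closed dyadic arcs of length $r$ that meet $\mathcal N_w$. Then $S_r\le3\sum_{j\ge1}e^{1-j}\nu_r(ju(r))$. Take the power of two $r'\in[j^8r,2j^8r)$. If $r'\le1/4$, then $u(r')\ge ju(r)$ and so $\nu_r(ju(r))\le2j^8\nu_{r'}(u(r'))$. Otherwise $\nu_r\le1/r\le8j^8$. It is thus enough to bound the moments of $\nu_r(u(r))$ for $r\le1/4$.

Number the arcs cyclically. We count the even ones, the odd ones being treated in the same way. Replacing $f$ by $-\infty$ off the even arcs can only increase this count. Write $\Gamma$ as a sum of two independent copies of $\Gamma/\sqrt2$. Apply \eqref{split} to the second copy, with the functions $cu(r)(\psi_J-\int\psi_J)$, where $\psi_J=(1-\dist(\cdot,J)/r)_+$ and $J$ is even. This is allowed by \eqref{cmnorm}, since the $\psi_J$ have bounded overlap.

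In units of $cu(r)$, and up to a common additive constant, the maximum on $J$ is now $\beta_J+\zeta_J$. Here $\max\beta_J=0$, and the standard Gaussians $\zeta_J$ are independent of each other and of $(\beta_J)$. We have to bound
$$
\nu=\#\{J:\beta_J+\zeta_J\ge\max_{J'}(\beta_{J'}+\zeta_{J'})-1/c\}.
$$

Let $m\ge3$. A set meeting more than $mj^{24}$ even arcs has diameter greater than $mj^{24}r/3$. So Lemma \ref{diam}, applied to the first copy of $\Gamma/\sqrt2$, shows that
\begin{equation}\label{good}
\#\{J:\beta_J\ge-j\}\le mj^{24}\qquad\text{for all integers }j\ge1,
\end{equation}
except with probability at most $C\sum_jj(mj^{24})^{-1/8}\le Cm^{-1/8}$. Fix $(\beta_J)$ satisfying \eqref{good}, and let $L\ge1$ and $K=1+1/c$. Except with probability $Cme^{-L^2/2}$, we have $|\zeta_J|\le L+|\beta_J|/2$ for all $J$. In that case $\max(\beta_J+\zeta_J)\in[-L,L]$, and every arc counted by $\nu$ has $|\beta_J|/2\le2L+K$. Hence, for some integer $h$ with $|h|\le L+1$, at least $\nu$ of the events
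$$
V_J=\{h-K<\beta_J+\zeta_J\le h,\ \zeta_J\le3L+K\}
$$
occur, while none of the events $V_J'=\{\beta_J+\zeta_J>h\}$ does.

Translating $\zeta_J$ by $K$ shows that $\PP(V_J')\ge\kappa\PP(V_J)$, where $\kappa=e^{-3KL-2K^2}$. By independence,
$$
\E\prod_J\big(1+\kappa\mathbf 1_{V_J}-\mathbf 1_{V_J'}\big)\le1 .
$$
Applying Markov's inequality for each $h$, we obtain
$$
\PP(\nu\ge t)\le Cm^{-1/8}+Cme^{-L^2/2}+CL(1+\kappa)^{-t}.
$$
For large $t$ take $m=t^{8(p+1)}$ and $L=(\log t)/(6K)$, so that $\kappa\ge ct^{-1/2}$. The right side is then at most $C_pt^{-p-1}$.
\end{proof}

\subsection{Derivatives of the Maximum}

Fix a test function $\phi$ and let $F=\phi\circ M$. For a functional $\Psi$ on continuous functions, let $\tau_g\Psi(f)=\Psi(f+g)$. Let $\partial_g$ be the derivative in the direction $g$, extended complex linearly in $g$. Let $\cG_\gamma$ be the average of $\tau_g$ over the Gaussian field $g$ with spectrum $\gamma$. All these operators commute. By \eqref{cm}, $\cG_{\gamma_u}F$ is smooth in Cameron--Martin directions.

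A \emph{local operator} is an operator
$$
O=\int_\T w(y)\,\partial_{b_1^y}\cdots\partial_{b_q^y}\,\tau_{h^y}\,dy ,
$$
where $|w|\le1$, $q\ge1$, the $b_l$ are atoms of widths $r_1\le\dots\le r_q$, and $h=a\ell_\rho$ with $0<\rho\le r_1$ and $0\le a\le C_0u(\rho)$. For $0\le\theta\le1$ its \emph{size} is
$$
|O|_\theta=r_1\,u(r_1)^\theta\,(r_q/r_1)^{1/16}\prod_{l=1}^qu(r_l)^{-1}.
$$

\begin{theorem}\label{deriv}
Let $O_1,\dots,O_j$ be local operators and let $\theta_1,\dots,\theta_j\ge0$ have sum $1$. For every continuous $f$,
$$
|O_1\cdots O_j\,\cG_{\gamma_u}F(f)|\le C\,|O_1|_{\theta_1}\cdots|O_j|_{\theta_j},
$$
where $C$ depends only on $C_0$ and on the total number of derivatives.
\end{theorem}

\begin{proof}
First fix the $j$ variables of integration. List all the translated atoms by decreasing width. Suppose the $m$th has width $r^{(m)}$ and center $y^{(m)}$, for $1\le m\le d$. Put $u_m=u(r^{(m)})$, and let $h_m$ be this translated atom multiplied by $cu_m$. Here $c\le1$ is chosen, using \eqref{cmnorm}, so that \eqref{split} holds. Let $h_0$ be the sum of the $j$ shifts $h^y$, and put
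$$
\delta_m(g)=\delta_{r^{(m)}}(y^{(m)};g),\qquad\Psi(g)=\exp\Big(-\sum_{m=1}^d\delta_m(g)\Big).
$$
We claim that
\begin{equation}\label{pointwise}
|\partial_{h_1}\cdots\partial_{h_d}\cG_{\gamma_u}F(f+h_0)|\le Cu_d\,\E\Big[\Psi(f+\Gamma)\exp\Big(C\sum_{m=0}^d|Z(h_m)|\Big)\Big].
\end{equation}

Let $\zeta_m^0,\zeta_m^1$ be independent copies of $\zeta_m$. For $\omega\in\{0,1\}^d$ let $f_\omega=f+h_0+\Gamma'+\sum\zeta_m^{\omega_m}h_m$. By Gaussian integration by parts, the derivative in \eqref{pointwise} equals
$$
2^{-d}\,\E\Big[\Sigma\prod_m(\zeta_m^0-\zeta_m^1)\Big],\qquad
\Sigma=\sum_\omega(-1)^{\omega_1+\dots+\omega_d}F(f_\omega).
$$
Put $A=2\sum|\zeta_m^0-\zeta_m^1|$. By an $m$-block we mean the set of all $\omega$ with given $\omega_1,\dots,\omega_{m-1}$. Within an $m$-block the $f_\omega$ differ by at most $Au_m/2$. If $\delta_m(f_\omega)>A$ for one member, then $\delta_m(f_\omega)>0$ for all members. Their maxima are then attained off the support of $h_m$ and do not depend on $\omega_m$, so the block contributes $0$ to $\Sigma$.

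Any two blocks are nested or disjoint, so we may discard all such blocks. The remaining $\omega$ satisfy $\delta_m(f_\omega)\le A$ for every $m$, and they come in pairs that differ only in $\omega_d$. Therefore
$$
|\Sigma|\le Au_d\,e^{dA}\sum_\omega\Psi(f_\omega).
$$
By symmetry, the derivative is at most $Cu_d\E[e^{C\sum|\zeta_m|}\Psi(f+h_0+\Gamma)]$ in absolute value. Now use $e^{C|\zeta|}\le e^{C\zeta}+e^{-C\zeta}$ and absorb each exponential into the Gaussian density. This bounds the expectation by
$$
C\sum_{\pm}\E\Psi\Big(f+\Gamma+h_0+C\sum_m\pm h_m\Big),
$$
and \eqref{cm} yields \eqref{pointwise}.

We now integrate \eqref{pointwise}. Abbreviate $\delta_r(y)=\delta_r(y;f+\Gamma)$, and for an atom $b$ of width $r$ put $Z_b(y)=Z(u(r)b^y)$. In $\Psi$ we keep only the factor of the narrowest atom of each operator. We bound $u_d$ by the product of the numbers $u(r_1)^{\theta}$ of the $j$ operators. By H\"older's inequality it remains to show, for a single operator, that
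\begin{equation}\label{single}
\E\Big(\frac1{r_1}\int e^{-\delta_{r_1}(y)}W(y)\,dy\Big)^j\le C\Big(\frac{r_q}{r_1}\Big)^{j/16},
\end{equation}
where $W(y)=\exp(C|Z(h^y)|+C\sum_l|Z_{b_l}(y)|)$.

Let $d\mu=r_1^{-1}e^{-\delta_{r_1}(y)}\,dy\,d\PP$. This measure has mass at most $C$, by Lemma \ref{moments}. Let $b$ be an atom of width $r$ and let $r'=\max(r,r_1)$. A shift by $\pm pu(r)b^y$ has Cameron--Martin norm at most $Cp$ and changes $\delta_{r'}(y)$ by at most $2p$. Since $\delta_{r_1}\ge\delta_{r'}$, formula \eqref{cm} and Lemma \ref{moments} give
$$
\int e^{p|Z_b|}\,d\mu\le C_p\frac{r'}{r_1}\E S_{r'}\le C_p\frac{r'}{r_1}.
$$
As $p$ is arbitrary, H\"older's inequality shows that for all $K,p\ge1$ and $\eta>0$,
\begin{equation}\label{zb}
\big\|e^{K|Z_b|}\big\|_{L^p(\mu)}\le C_{K,p,\eta}\max(1,r/r_1)^\eta .
\end{equation}
By Lemma \ref{atoms} and the bound $a\le C_0u(\rho)$, we have $|Z(h^y)|\le C\sum_{r\ge\rho}(\rho/r)^{1/8}|Z_{b_r}(y)|$. Convexity of the exponential, \eqref{zb} and $r_1\ge\rho$ then give
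$$
\big\|e^{C|Z(h^y)|}\big\|_{L^p(\mu)}\le C_p\sum_{r\ge\rho}(\rho/r)^{1/8}(r/\rho)^{1/16}\le C_p .
$$
Hence $\|W\|_{L^p(\mu)}\le C_p(r_q/r_1)^{1/16}$ for every $p$. Finally, by H\"older's inequality in $y$ and the Cauchy--Schwarz inequality, the left side of \eqref{single} is at most $(\E S_{r_1}^{2j-1})^{1/2}\|W\|_{L^{2j}(\mu)}^j$. Lemma \ref{moments} completes the proof.
\end{proof}

We use the theorem through the following bookkeeping. Let $R$ be a sum or integral of scalar multiples of products of local operators. Each product may also be composed with an average of translations $\tau_g$, which is harmless because Theorem \ref{deriv} is uniform in $f$. In each product, split $\theta$ among the factors and multiply their sizes and the absolute value of the scalar. Let $|R|_\theta$ be the infimum of the total over all such representations and splittings. Then $|RR'|_{\theta+\theta'}\le|R|_\theta|R'|_{\theta'}$, and
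\begin{equation}\label{use}
|R\,\cG_\gamma F(f)|\le C|R|_1\qquad\text{whenever }\gamma\ge c\gamma_u .
\end{equation}
No product below has more than eight derivatives. We need two families of operators:
$$
D_q(a,\rho)=\int_\T\partial_{\ell_\rho^y}^{\,q}\,\tau_{a\ell_\rho^y}\,dy,\qquad
\Delta_\kappa=\frac12\sum_{n\ne0}\kappa(n)\,\partial_{e_n}\partial_{e_{-n}} .
$$

\begin{lemma}\label{sizes}
For $0\le\theta\le1$ and $0\le a\le C_0u(\rho)$,
$$
|D_q(a,\rho)|_\theta\le C\sum_{r\ge\rho}r\,u(r)^{\theta-q},\qquad
|\Delta_\kappa|_\theta\le C\sum_{n\ne0}|\kappa(n)|\,u(1/|n|)^{\theta-2}.
$$
\end{lemma}

\begin{proof}
For the first bound, expand each direction by Lemma \ref{atoms}. Given the smallest width $r_1$, the sums over the other widths are geometric, because $u(r_1)/u(r_l)\le(r_1/r_l)^{1/8}$.

For the second, let $b(x)=(2\pi)^{-1}\sin(2\pi nx)$ for $|x|\le1/(2|n|)$ and $b=0$ elsewhere. This is an atom of width comparable to $1/|n|$, and $|\hat b(n)|=1/(4\pi|n|)$. Since $e_n=\hat b(n)^{-1}\int e_n(y)b^y\,dy$, we get $|\partial_{e_n}|_{\theta/2}\le Cu(1/|n|)^{\theta/2-1}$.
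\end{proof}

We shall also use the heat equation $\frac d{dt}\cG_{\gamma+t\kappa}=\Delta_\kappa\cG_{\gamma+t\kappa}$. It is elementary for finitely supported $\kappa$. In our applications all spectra are $O(n^{-2})$ and the sums in Lemma \ref{sizes} converge, so the integrated form of the equation follows by truncating $\kappa$ and using \eqref{sz}.

\section{Asymptotic Distribution of $T_N^*$}\label{sec3}

The logarithmic correction comes from the third derivative of the Gaussian expectation. Consider the symmetric trilinear form
$$
D(g_1,g_2,g_3)=\partial_{g_1}\partial_{g_2}\partial_{g_3}\cG_{\gamma_G}F(0).
$$
It is invariant under a common rotation of its arguments. In particular, $D(e_p,e_q,e_{-n})=0$ unless $p+q=n$.

\begin{lemma}\label{third}
Uniformly in $0<\rho\le1$,
$$
D(\ell_\rho,\ell_\rho,\ell_\rho)=-6\log(1/\rho)\,\E\phi'(M(G))+O(1).
$$
\end{lemma}

\begin{proof}
We start as in M.~Riesz's classical argument for conjugate functions. The function $L_\rho$ has only positive frequencies, so $D(L_\rho,L_\rho,L_\rho)=0$. Taking real parts,
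\begin{equation}\label{riesz}
D(\ell_\rho,\ell_\rho,\ell_\rho)=3D(\ell_\rho,\tilde\ell_\rho,\tilde\ell_\rho).
\end{equation}

Next we remove the smoothing from the last two arguments. Put $\langle r,r'\rangle=\min(r/r',r'/r)$. By Theorem \ref{deriv} with $u(t)=\sqrt t/2$, the absolute value of $D$ on three atoms of widths $r,r',r''$ is at most
$$
C\Big(\frac{\min(r,r',r'')}{\max(r,r',r'')}\Big)^{7/16}\le C\langle r,r''\rangle^{1/4}\langle r',r''\rangle^{3/16}.
$$
For $0<\sigma\le\rho$, expand by Lemma \ref{atoms} and sum first over $r'$ and over $r\ge\rho$. This gives
$$
|D(\ell_\rho,\tilde\ell_\sigma,\sigma\partial_\sigma\tilde\ell_\sigma)|\le C\sum_{r''\ge\sigma}(\sigma/r'')^{1/2}(r''/\rho)^{1/4}\le C(\sigma/\rho)^{1/4}.
$$
Integrating against $d\sigma/\sigma$, we obtain
\begin{equation}\label{unsmooth}
D(\ell_\rho,\tilde\ell_\rho,\tilde\ell_\rho)=\lim_{\sigma\to0}D(\ell_\rho,\tilde\ell_\sigma,\tilde\ell_\sigma)+O(1).
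\end{equation}

We now compute this limit exactly. For $0\le\epsilon\le1$ let $\gamma^\epsilon(n)=e^{-\epsilon|n|}/(4n^2)$. Let $G_\epsilon$ be the field with this spectrum, built from the same $\xi_n$, and let $D_\epsilon$ be the corresponding trilinear form. The field $G_\epsilon$ has almost surely a unique maximizer $x_\epsilon$. Indeed, its maximum is a convex function of $\xi_1$, and wherever that function is differentiable $e_1$ takes the same value at all maximizers.

Fix $n\ne0$. For $q\ne0,n$ write $p=n-q$. We take the derivative in the direction $e_p$ pathwise and the other two by \eqref{cm}. Since $\E\xi_{-q}\xi_n=0$, this gives
$$
D_\epsilon(e_p,e_q,e_{-n})=\frac{\E\big[\phi'(M(G_\epsilon))\,e_p(x_\epsilon)\,\xi_{-q}\xi_n\big]}{\sqrt{\gamma^\epsilon(q)\gamma^\epsilon(n)}} .
$$
For a sequence $w$ with $w(q)/\sqrt{\gamma^\epsilon(q)}=O(1/|q|)$, define
$$
Q_\epsilon(w)=\E\bigg[\phi'(M(G_\epsilon))\frac{\xi_n}{\sqrt{\gamma^\epsilon(n)}}\sum_{q\ne0,n}\frac{w(q)}{\sqrt{\gamma^\epsilon(q)}}\,\xi_{-q}e_p(x_\epsilon)\bigg].
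$$
This is well defined by \eqref{sz}. It equals $\sum_qw(q)D_\epsilon(e_p,e_q,e_{-n})$ when $w/\sqrt{\gamma^\epsilon}$ is summable.

For $\epsilon>0$ the field is smooth, so its derivative vanishes at $x_\epsilon$:
$$
\sum_{q\ne0}q\sqrt{\gamma^\epsilon(q)}\,\xi_{-q}e_{-q}(x_\epsilon)=0 .
$$
Multiply by $\phi'(M(G_\epsilon))e_n(x_\epsilon)\xi_n/\sqrt{\gamma^\epsilon(n)}$ and take expectations. Separate the term $q=n$, and symmetrize the others in $p$ and $q$ using the symmetry of $D_\epsilon$. The result is
$$
Q_\epsilon(w_\epsilon)=-n\,\E\big[\phi'(M(G_\epsilon))|\xi_n|^2\big],\qquad
w_\epsilon(q)=\tfrac12\big(q\gamma^\epsilon(q)+p\gamma^\epsilon(p)\big).
$$
The function $q\gamma^\epsilon(q)$ is odd, so $2w_\epsilon(q)$ is its increment between $q-n$ and $q$. By the mean value theorem for $|q|>2|n|$, and trivially for the other $q$,
$$
\frac{|w_\epsilon(q)|}{\sqrt{\gamma^\epsilon(q)}}\le C_n(1+\epsilon|q|)\sqrt{\gamma^\epsilon(q)}\le\frac{C_n}{|q|}.
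$$
As $\epsilon\to0$, we have $w_\epsilon(q)\to n/(8pq)$, and $x_\epsilon\to x_0$ in probability. By \eqref{sz} we may pass to the limit, which gives
$$
Q_0\Big(-\frac1{4pq}\Big)=2\,\E\big[\phi'(M(G))|\xi_n|^2\big].
$$

The Fourier coefficients of $\tilde\ell_\sigma$ are $ie^{-\sigma|q|}/(2q)$. Hence
$$
D(e_{-n},\tilde\ell_\sigma,\tilde\ell_\sigma)=Q_0\Big(-\frac{e^{-\sigma(|p|+|q|)}}{4pq}\Big).
$$
By \eqref{sz} and $|q/p|\le1+|n|$, this is $O(n^2)$ uniformly in $\sigma$, and it tends to $Q_0(-1/(4pq))$ as $\sigma\to0$. Summing against the coefficients $-e^{-\rho|n|}/(2|n|)$ of $\ell_\rho$ gives
$$
\lim_{\sigma\to0}D(\ell_\rho,\tilde\ell_\sigma,\tilde\ell_\sigma)=-2\,\E\Big[\phi'(M(G))\sum_{n\ge1}\frac{e^{-\rho n}}n|\xi_n|^2\Big].
$$
The last sum has mean $\log(1/\rho)+O(1)$ and variance at most $\pi^2/6$. The lemma now follows from \eqref{riesz} and \eqref{unsmooth}.
\end{proof}

Theorem \ref{deriv} needs a Gaussian component, and $Y$ has none. We therefore add an independent field $\Gamma_v$ with gauge
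$$
v(t)=\min\big(t^{1/2},\lambda^{3/4}t^{1/8}\big),\qquad\text{so that}\qquad
\gamma_v(n)=\min\big(n^{-2},\lambda^{3/2}|n|^{-5/4}\big).
$$

\begin{theorem}\label{noisy}
If $\lambda\le1/16$ and $s\in\{1,2\}$, then
$$
d_W\big(M(Y+s\Gamma_v),\,M(G)-\Lambda\big)\le C\lambda .
$$
\end{theorem}

\begin{proof}
Order the weights so that $a_1\le\dots\le a_N$. Let $\cP_k$ be the average of $\tau_g$ over the $k$th summand $g$ of $Y$. The Gaussian field with the same covariance as this summand has spectrum $\gamma_k(n)=a_k^2e^{-2a_k^2|n|}/(4n^2)$. Put $R_k=\cP_k-\cG_{\gamma_k}$ and
$$
\gamma^{(k)}=s^2\gamma_v+\sum_{l\ne k}\gamma_l,\qquad
\gamma^{(k,m)}=s^2\gamma_v+\sum_{l<m,\ l\ne k}\gamma_l .
$$
For $k=0$ no index is omitted, and we set $a_0=0$. Telescoping twice gives
\begin{multline}\label{tele}
\E\phi(M(Y+s\Gamma_v))=\cG_{\gamma^{(0)}}F(0)+\sum_{k=1}^NR_k\cG_{\gamma^{(k)}}F(0)\\
+\sum_{1\le k<m\le N}R_kR_m\Big(\prod_{l>m}\cP_l\Big)\cG_{\gamma^{(k,m)}}F(0).
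\end{multline}

\emph{The size of $R_k$.} Write $a=a_k$ and $\rho=a^2$. The Taylor expansions of $\cP_k$ and $\cG_{\gamma_k}$ both begin with $1+\Delta_{\gamma_k}$. Thus
\begin{equation}\label{taylor}
R_k=\frac{a^3}2\int_0^1(1-t)^2D_3(ta,\rho)\,dt-\int_0^1(1-t)\Delta_{\gamma_k}^2\cG_{t\gamma_k}\,dt .
\end{equation}
Let $u$ be a gauge with $a\le4u(\rho)$. By Lemma \ref{sizes} and the Cauchy--Schwarz inequality,
$$
|\Delta_{\gamma_k}|_{1/4}^2\le Ca^4\Big(\sum_{r\ge\rho}ru(r)^{-7/4}\Big)^2
\le Ca^4\sum_{r\ge\rho}\frac r{u(r)}\sum_{r\ge\rho}ru(r)^{-5/2}.
$$
Since $\sum_{r\ge\rho}r/u(r)\le8/a$, both terms of \eqref{taylor} obey the same bound:
\begin{equation}\label{Rk}
|R_k|_{1/2}\le Ca_k^3\sum_{r\ge a_k^2}r\,u(r)^{-5/2}.
\end{equation}
In particular, $|R_k|_{1/2}\le Ca_k^{5/2}$ for the gauge $u(t)=\sqrt t$.

Call $l$ \emph{small} if $a_l\le4\lambda$. The sum of $a_l^2$ over small $l$ is at least $3/4$, and it is at least $1/2$ if one of them is omitted. For small $l$ and $|n|\le\lambda^{-2}$ we have $\gamma_l(n)\ge ca_l^2/n^2$. For $|n|\ge\lambda^{-2}$ we have $\gamma_v(n)=n^{-2}$.

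\emph{The double sum in \eqref{tele}.} If $m$ is not small, these facts give $\gamma^{(k,m)}(n)\ge c/n^2$. By \eqref{use} with $u(t)=\sqrt t$, and by \eqref{cs}, such terms contribute at most $C(\sum a_k^{5/2})^2\le C\lambda$.

If $m$ is small, then so is $k$. Put $t_m=\sum_{l\le m}a_l^2$. Since $a_k^2+a_m^2\le32\lambda^2$ and $\gamma_v(n)\ge\lambda^{3/2}/n^2$, we have $\gamma^{(k,m)}\ge c\gamma_u$ for the gauge $u(t)=\max(v(t),\sqrt{t_mt})$. Also $a\le4v(a^2)$ whenever $a\le4\lambda$, so \eqref{Rk} applies to $R_k$ and $R_m$. The widths $r\le\lambda^2$ contribute at most $Ca_k^{-1/2}$ to the sum in \eqref{Rk}. The others contribute at most
$$
\sum_r\min\big(\lambda^{-15/8}r^{11/16},\;t_m^{-5/4}r^{-1/4}\big)\le C\lambda^{-1/2}t_m^{-11/12}.
$$
Thus $|R_k|_{1/2}\le Ca_k^2\lambda^{1/2}t_m^{-11/12}$, and likewise for $R_m$. After summing over $k<m$, these terms of \eqref{tele} contribute at most
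$$
C\lambda\sum_ma_m^2t_m^{-5/6}\le C\lambda\int_0^1t^{-5/6}\,dt\le C\lambda .
$$

\emph{The remaining terms.} We use the gauge $u(t)=\sqrt t$. This is allowed for all convex combinations of $\gamma^{(k)}$ and $\gamma_G$, since both are at least $c/n^2$. The difference $\kappa_k=\gamma^{(k)}-\gamma_G$ satisfies
$$
|\kappa_k(n)|\le4\gamma_v(n)+n^{-2}\Big(a_k^2+\sum_la_l^2\min(1,a_l^2|n|)\Big).
$$
For $\theta\in\{\frac12,1\}$, Lemma \ref{sizes} and \eqref{cs} give
$$
|\Delta_{\kappa_k}|_\theta\le C\sum_rr^{\theta/2-1}\Big(v(r)^2+a_k^2r+\sum_la_l^2\min(r,a_l^2)\Big)\le C(\lambda^\theta+a_k^2).
$$
By the heat equation with $\theta=1$, we get $\cG_{\gamma^{(0)}}F(0)=\E\phi(M(G))+O(\lambda)$. With $\theta=\frac12$ and $a_k^2\le\lambda^{1/2}$, we get
$$
R_k\cG_{\gamma^{(k)}}F(0)=R_k\cG_{\gamma_G}F(0)+O(a_k^{5/2}\lambda^{1/2}),
$$
and these errors sum to $O(\lambda)$.

One more step of Taylor's formula writes the first term of \eqref{taylor} as
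$$
\frac{a^3}6D_3(0,\rho)+\frac{a^4}6\int_0^1(1-t)^3D_4(ta,\rho)\,dt .
$$
By Lemma \ref{sizes}, $|D_4(ta,\rho)|_1\le C/a$ and $|\Delta_{\gamma_k}|_{1/2}\le Ca^2$. Lemma \ref{third} therefore gives
$$
R_k\cG_{\gamma_G}F(0)=-a_k^3\log(1/a_k^2)\,\E\phi'(M(G))+O(a_k^3).
$$
Altogether,
$$
\E\phi(M(Y+s\Gamma_v))=\E\phi(M(G))-\Lambda\,\E\phi'(M(G))+O(\lambda).
$$
By Lemma \ref{airy} and $\Lambda^2\le C\lambda$, the right side is $\E\phi(M(G)-\Lambda)+O(\lambda)$.
\end{proof}

The auxiliary field has size of order $\lambda^{3/4}$, which exceeds the error we are aiming for. We remove it by convexity, and this is why two values of $s$ were treated.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for independent uniform roots on the unit circle, every $N\ge1$ and all multiplicities $n_1,\dots,n_N$,
$$
d_W\big(T_N^*+2\Lambda_N,\;I^*\big)\le C\lambda_N ,
$$
where $I^*$ has the law of $2\pi\cA$. Consequently,
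$$
\E T_N^*=2\pi\sqrt{\pi/8}-2\Lambda_N+O(\lambda_N),\qquad d_W(T_N^*,I^*)=2\Lambda_N+O(\lambda_N).
$$
\end{theorem}

\begin{proof}
We must show that $d_W(M(X),M(G)-\Lambda)\le C\lambda$. Suppose first that $\lambda\le1/16$, and let $x^*$ be a measurably chosen maximizer of $Y$. Then
$$
M(Y+\Gamma_v)\ge M(Y)+\Gamma_v(x^*).
$$
By stationarity, $\Gamma_v(x^*)$ is a centered Gaussian independent of $(U_k)$, with variance $\sigma^2=\sum\gamma_v(n)\le C\lambda^{3/2}$. The function $\Phi(s)=\E M(Y+s\Gamma_v)$ is convex. By Theorem \ref{noisy}, the expected gap in the last inequality is therefore
$$
\Phi(1)-\Phi(0)\le\Phi(2)-\Phi(1)\le C\lambda .
$$
Together with Lemma \ref{smooth} and Theorem \ref{noisy}, this gives
\begin{equation}\label{conv}
d_W\big(M(X)+\sigma\zeta,\,M(G)-\Lambda\big)\le C\lambda ,
\end{equation}
where $\zeta$ denotes an independent standard Gaussian.

We now let a small group of roots supply the Gaussian summand. Assume $\lambda\le\lambda_0$, a sufficiently small absolute constant. Choose a set $K$ of small indices with $\tau=\sum_{k\in K}a_k^2\in[\lambda,2\lambda]$. Write $X=X'+X''$, where $X''$ is the sum over $K$. The normalized field $X'/\sqrt{1-\tau}$ has parameters $\lambda'\le2\lambda$ and $\Lambda'=\Lambda+O(\lambda)$, because $\sum_{k\in K}a_k^3\log(1/a_k^2)\le\tau$. Applying \eqref{conv} to it and multiplying by $\sqrt{1-\tau}$ gives
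\begin{equation}\label{conv2}
d_W\big(M(X')+\sigma'\zeta,\,M(G)-\Lambda\big)\le C\lambda,\qquad\sigma'^2\le C\lambda^{3/2}.
\end{equation}
In particular, \eqref{conv} and \eqref{conv2} show that $\E M(X)-\E M(X')\le C\lambda$.

Let $x'$ be a measurably chosen maximizer of $X'$ and let $S=X''(x')$. Then $S$ is independent of $X'$ and has the law of $\sum_{k\in K}a_k\ell(U_k)$. It has mean $0$ and variance $\sigma_1^2=\pi^2\tau/12$. Since $M(X)\ge M(X')+S$, we obtain
$$
\E|M(X)-M(X')-S|\le C\lambda .
$$
The mean central limit theorem \cite{G} states that independent centered variables $\eta_k$ with total variance $\sigma_1^2$ satisfy $d_W(\sum\eta_k,\sigma_1\zeta)\le\sigma_1^{-2}\sum\E|\eta_k|^3$. The indices in $K$ are small, so $d_W(S,\sigma_1\zeta)\le C\lambda$. Hence $M(X)$ is within $C\lambda$ of $M(X')+\sigma_1\zeta$ in $d_W$.

For small $\lambda_0$ we have $\sigma'\le\sigma_1$. Adding an independent Gaussian of variance $\sigma_2^2=\sigma_1^2-\sigma'^2\le2\lambda$ to both variables in \eqref{conv2}, we conclude that
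$$
d_W\big(M(X),\,M(G)-\Lambda+\sigma_2\zeta\big)\le C\lambda .
$$
By Lemma \ref{airy}, dropping $\sigma_2\zeta$ costs at most $C\sigma_2^2\le C\lambda$. This proves the bound when $\lambda\le\lambda_0$.

If $\lambda>\lambda_0$, it suffices to show that $\E M(X)\le C$. Let $X_1,\dots,X_m$ be independent copies of $X$, with $m=\lceil\lambda_0^{-2}\rceil$. The case already proved applies to $(X_1+\dots+X_m)/\sqrt m$. By Jensen's inequality, $\E M(X)\le\E M(X_1+\dots+X_m)\le C$.

The last two assertions follow from $\E\cA=\sqrt{\pi/8}$ (see \cite{J}) and from $d_W(I^*-2\Lambda,I^*)=2\Lambda$.
\end{proof}

\begin{theorem}\label{iff}
For independent uniform roots on the unit circle and a sequence of multiplicities $(n_k)$, the following are equivalent:
\begin{enumerate}
\item[(i)] condition \eqref{lind} holds;
\item[(ii)] $\max_{k\le N}n_k/s_N\to0$;
\item[(iii)] $T_N^*\Rightarrow I^*$.
\end{enumerate}
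When they hold, $d_W(T_N^*,I^*)\sim2\Lambda_N$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). If (ii) holds, then $\lambda\le\max a_k\to0$. This gives (i), because $e^{-\epsilon/a}\le C_\epsilon a^3$. It also gives (iii), by Theorem \ref{main} and \eqref{cs}. The final assertion follows from Theorem \ref{main} and $\Lambda\ge\lambda\log(1/\max a_k^2)$.

Suppose that (ii) fails, so that $\max a_k\ge\alpha$ along a subsequence for some $\alpha\in(0,1)$. We show that the upper tail of $M(X)$ is then too light for (iii). For fixed $\rho>0$ let $X_\rho=\sum a_k\ell_\rho^{U_k}$ and $V=M(X-X_\rho)$, so that $M(X)\le M(X_\rho)+V$.

For $t\ge0$, the beta integral and the product formula for the gamma function give
$$
\E e^{t\ell(U_1)}=\prod_{j\ge1}\frac{(1+t/(2j))^2}{1+t/j}\le e^{\pi^2t^2/24}.
$$
Jensen's inequality for the Poisson kernel gives $e^{tM(X_\rho)}\le C_\rho\int e^{tX}$. Bounding the summand of $X$ with the largest weight by $\log2$, we get
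\begin{equation}\label{mgf}
\E e^{tM(X_\rho)}\le C_\rho\,2^t\,e^{(1-\alpha^2)\pi^2t^2/24}.
\end{equation}

Let $V_k$ be obtained from $V$ by resampling $U_k$. Evaluating at a maximizer of $X-X_\rho$ and using $\ell-\ell_\rho\le\rho/2$, we find
$$
\sum_k\E\big[(V-V_k)_+^2\,\big|\,U_1,\dots,U_N\big]\le\varepsilon_\rho:=\int(\rho/2+\ell_\rho-\ell)^2 .
$$
By the inequality of Boucheron, Lugosi and Massart \cite{BLM}, such an almost sure bound for a function of independent variables implies $\PP(V>\E V+t)\le e^{-t^2/(4\varepsilon_\rho)}$ for $t>0$. Here $\varepsilon_\rho\to0$ as $\rho\to0$, and $\E V\le\E M(X)+\E\|X_\rho\|_\infty\le C_\rho$.

Choose $\eta\in(0,1)$ with $(1-\eta)^2>1-\alpha^2$, and then $\rho$ with $\eta^2/(4\varepsilon_\rho)>6/\pi^2$. By \eqref{mgf} and the tail bound for $V$, there are $\beta>6/\pi^2$ and $C_\alpha$ such that
$$
\PP(M(X)>x)\le\PP\big(M(X_\rho)>(1-\eta)x\big)+\PP(V>\eta x)\le C_\alpha e^{-\beta x^2}
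$$
for all $x>0$, uniformly along the subsequence. If (iii) held, $M(G)$ would obey the same bound. This is impossible, since $M(G)\ge G(0)$ and $G(0)$ is Gaussian with variance $\pi^2/12$.
\end{proof}

\section{Examples}\label{sec4}

We conclude with the sequences considered in \cite{TW}. For $n_k=1$ we have $\lambda_N=N^{-1/2}$ and $\Lambda_N=N^{-1/2}\log N$. Theorem \ref{main} gives \eqref{simple}, and also
$$
\E\log\max_{|z|=1}|P_N(z)|=\sqrt{\frac{\pi^3N}8}-\log N+O(1),\qquad
d_W(T_N^*,I^*)=\frac{2\log N+O(1)}{\sqrt N}.
$$

For $n_k=k^p$ with a fixed integer $p\ge0$, we have $\log(1/a_k^2)=\log N+2p\log(N/k)+O(1)$ and $s_N\lambda_N=\frac{2p+1}{3p+1}N^p(1+O(1/N))$. Hence, under a suitable coupling for each $N$,
$$
\log\max_{|z|=1}|P_N(z)|=\pi s_N\cA-\frac{2p+1}{3p+1}\,N^p\log N+O(N^p)\qquad\text{in }L^1,
$$
where the implied constant depends on $p$.

For $n_k=2^k$, it is noted in \cite{TW} that \eqref{lind} fails. Theorem \ref{iff} shows that $T_N^*$ then does not converge in law to $I^*$.

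\end{document}
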